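# Safely Learning Stochastic Dynamics under All Controls: The Exact Dimension-Free Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many trajectories are needed to safely learn an unknown controlled stochastic differential equation under every control of a large family. The control acts in directions excited by the noise, and the drift is $\beta$-smooth in the $d$-dimensional action. No regularity in time or state is assumed, and the noise may be degenerate. We show that $\eta^{-2-(d+2)/\beta-o(1)}$ short perturbations of one safe control estimate, within $\eta$, the pathwise safety probability of all Lipschitz open-loop controls. For a family of Lipschitz feedback laws with $m$ parameters, this count is multiplied by $m$. Every control that is safe with margin $2\eta$ is certified, even if the safe set is disconnected. The exponent is optimal, even among adaptive learners that ignore safety. We also find the exact cost of caution: if each perturbation has energy at most $(\log 1/\eta)^{-\chi}$, the minimax exponent is $2+\max\{(d+2)/\beta,\,4\chi\}$.

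## 1 Introduction

We study how to find out which controls of an unknown stochastic system are safe, using only experiments that are themselves safe. A drone may have one trusted controller and many untested alternatives in an unknown wind field. A reactor may run on one approved input profile, while its operator wants to know the risk of every other profile. In both cases the candidates are numerous, and testing them directly is dangerous.

Brogat-Motte, Rudi and Bonalli [1] formulated this problem for controlled stochastic differential equations (SDEs). They enlarge a known safe set of controls using kernel confidence bounds. With $n$ states and $m$ control parameters, they assume that the state density has Sobolev regularity $\nu>\max(n,m+1)/2$. To reach accuracy $\eta$, their bounds call for about $\eta^{-e}$ trajectories, where
$$e=\Big(2+\frac{m+1}{\nu}\Big)\frac{4\nu}{2\nu-n}>4 .$$
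They leave the description of the certified set open, and they list higher dimensions and abrupt dynamics as future directions.

This raises three questions. Can all safe controls be found? Must the cost deteriorate with $n$ and $m$? How much of the cost is due to safety? We answer them for systems in which the control acts through the noise channel.

**Outline of contributions.**

- **A safe method that certifies the whole safe set.** We override one safe control during a small random fraction of the time. Signed weights then turn these trajectories into estimates for every other control. The method needs neither a model of the dynamics nor a safe path from the known control to the target.
- **Dimension-free guarantees.** The exponent is $2+(d+2)/\beta$, whatever $n$ and $m$ are. It also holds uniformly over an infinite-dimensional ball of open-loop controls. For control-affine systems, the exponent is arbitrarily close to $2$.
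- **Matching lower bounds.** No learner has a smaller exponent, whether or not it is safe. We identify exactly when a shrinking perturbation budget starts to increase the exponent, and by how much.

## 2 Background

**Controlled SDE.** The horizon is $[0,1]$ and the action set is $U=[0,1]^d$, with the maximum norm. The state $X_t\in\mathbb R^n$ follows
$$dX_t=\big[b_0(t,X_t)+\sigma(t,X_t)\,G(t,X_t,u_t)\big]dt+\sigma(t,X_t)\,dW_t. \tag{1}$$
The initial law and the measurable coefficients $b_0,\sigma,G$ are unknown.

We are given a measurable feedback $u_0$, called the *baseline*, for which (1) has a weak solution that is unique in law. We denote its probability measure by $\mathbb P_0$ and its filtration by $(\mathcal G_t)$. A *control* is a non-anticipative $U$-valued functional of the state path. We use the usual weak formulation, in which the law under $u$ is $\mathbb P^u=Z^u\,\mathbb P_0$, with
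$$Z^u=\exp\Big(\int_0^1\bar G_t(u_t)\cdot dW_t-\frac12\int_0^1|\bar G_t(u_t)|^2dt\Big),\qquad \bar G_t(a)=G(t,X_t,a)-G(t,X_t,u_0(t,X_t)). \tag{2}$$

**Example 1.** The second-order system $dX=V\,dt$, $dV=u\,dt+\sigma(X)\,dW$ considered in [1] has the form (1), with $G=u/\sigma(X)$, when the scalar noise amplitude is bounded below. If instead $\sigma\sigma^\top$ is uniformly positive definite, any drift $b(t,x,u)$ has the form (1), with $G=\sigma^\top(\sigma\sigma^\top)^{-1}b$.

**Safe control.** Given a closed safe region $\mathcal S$ and a Borel reset region $\mathcal R$, set
$$s(u)=\mathbb P^u\big(X_t\in\mathcal S\text{ for all }t\in[0,1]\big),\qquad r(u)=\mathbb P^u(X_1\in\mathcal R).$$
A control is *safe* if $s(u)\ge1-\varepsilon$ and $r(u)\ge1-\xi$. This pathwise requirement implies the requirement at each fixed time used in [1].

**Perturbation budget.** A control has *budget* $\kappa\in(0,1]$ if, on every path,
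$$\int_0^1|u_t-u_0(t,X_t)|^2dt\le\kappa .$$
The value $\kappa=1$ imposes no restriction. A chance constraint alone could be met by running a dangerous control with small probability. A small budget excludes this, because it limits the added risk conditionally on every history.

**Learning problem.** Let $\Pi$ be a family of target controls. Let $\mathcal F$ be a finite family of path functionals whose values are recorded in each run, such as the safety indicator, the reset indicator, costs, or functions of a snapshot. We want to estimate $\mathbb E^\pi F$ within $\eta$ for all $\pi\in\Pi$ and $F\in\mathcal F$, from independent runs of safe controls. Apart from the values of $F$, our method observes the state only at finitely many times.

### 2.1 Related work

Safe Bayesian optimization [2] and its extension to SDEs [1] expand a safe set locally in parameter space. Recent model-based methods give safety and optimality guarantees for discrete-time dynamics under kernel or Gaussian-process assumptions [3, 4]. Safety is known to be nearly free in reward-free learning of tabular and low-rank Markov decision processes [5].

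In continuous time, finite-sample results rely on function classes for the coefficients [6, 7] or for the value function [8, 9]. The closest in spirit is Mou [8], who shows that ellipticity makes value approximation statistically tractable. The results of [6] concern finite-dimensional control families, and leave function spaces of controls to future work.

Without such function classes, discrete-time policy evaluation can require a number of runs exponential in the number of steps [10, 11]. Time discretization alone therefore does not give our result. General operator learning does not give it either. Lipschitz operators on infinite-dimensional domains admit no algebraic minimax rate [12], and the algebraic rates for holomorphic operators [13] do not cover a finitely smooth $G$. We know of no earlier polynomial bound, or matching lower bound, under the assumptions below.

Our construction combines several existing ideas:

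- identification of a multilinear response with random inputs [14];
- Taylor expansions of importance weights [15];
- additive off-policy estimators for slates [16];
- polynomial extrapolation from a small treated fraction [17];
- multi-index truncation [18] and the median of means [19].

Fast random switching is the classical way to realize a relaxed control; see [20] for recent quantitative results. Our lower bounds hide information behind observations that never repeat, as in [10, 11], and end with standard testing arguments [21].

## 3 Assumptions

**Assumption 1 (Safe baseline).** We have $s(u_0)\ge1-\varepsilon_0$ and $r(u_0)\ge1-\xi_0$, where $0<\varepsilon_0<\varepsilon<1$ and $0<\xi_0<\xi<1$.

This plays the role of the initial safe and reset sets of [1]. We need a single control, safe with a margin over the whole horizon.

**Assumption 2 (Smoothness in the action).** There are $\beta\ge1$ and $\Lambda>0$ such that, for all $(t,x)$, the map $G(t,x,\cdot)$ is $\Lambda$-Lipschitz and has Hölder $C^\beta(U)$ norm at most $\Lambda$. Values of $G$ are measured in the Euclidean norm.

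No regularity in $(t,x)$ is required, and $X_t$ need not have a density. Some link between control and noise cannot be avoided. For $dX=\vartheta u\,dt$ with $X_0=0$, $u_0=0$, $\mathcal S=(-\infty,0]$ and unknown $\vartheta\in\{0,1\}$, every informative run fails when $\vartheta=1$.

**Assumption 3 (Target controls).** For some $L>0$, one of the following holds.

- **(F) Feedback laws.** $\Pi$ is a finite set of feedback laws such that, for all $\pi\in\Pi$, all times $t,t'$ and all $y>0$,
$$\mathbb P_0\big(|\pi(t,X_t)-\pi(t',X_{t'})|>y\,|t-t'|^{1/2}\big)\le2e^{-y^2/L^2}. \tag{3}$$
We set $H=1/2$ and $\mathfrak m=\log(2|\Pi|)$.
- **(O) Open-loop controls.** $\Pi$ is the set of all $L$-Lipschitz maps $[0,1]\to U$. We set $H=1$ and $\mathfrak m=1$.

Condition (3) holds for laws that are Lipschitz in $x$ and $1/2$-Hölder in $t$, provided the baseline drift and $\sigma$ are bounded. It also holds for such laws in the second-order system of Example 1, if $\sigma$ is bounded and the initial velocity is sub-Gaussian. Continuous parametric families are treated in Corollary 5.2.

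## 4 Proposed method

The likelihood ratio $Z^\pi$ is unknown. We expand it into multilinear terms, localized in time and resolved at several scales of time and action. Only $\eta^{-o(1)}$ terms matter. Each term has its own safe experiment, which serves all target controls at once.

### 4.1 Initialization

Fix a confidence level $\delta\in(0,1)$ and a slack $\gamma\in(0,1)$. Put
$$\mathcal L=\log(1/\eta),\quad B=\lceil\mathcal L\log\mathcal L\rceil,\quad J=\big\lceil\mathcal L/\sqrt{\log\mathcal L}\,\big\rceil,\quad P=\lceil3\log_2(1/\eta)\rceil,\quad\bar\beta=\lceil\beta\rceil .$$

**Grids.** Divide $[0,1)$ into $B$ equal *blocks*. Divide each block into $2^\ell$ equal *cells of level* $\ell$. The cells of level $2\bar\beta P$ are called *slots*, and their length is denoted by $\tau$. Let $A_p\subset U$ be the regular grid of mesh $2^{-p}/\bar\beta$.

**Atoms.** An *atom* is a triple of integers $\alpha=(b,p,q)$ with $1\le b\le B$, $p,q\ge0$, and time level $\ell=p/H+q\le P/H$. Its size and its variance factor are
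$$\omega_\alpha=B^{-1/2}\,2^{-\beta p-Hq},\qquad V_\alpha=\kappa^{-2}\,2^{dp+\ell-2Hq}.$$

**Words.** A *word* $\lambda=(\alpha_1,\dots,\alpha_j)$ is a possibly empty sequence of atoms with $b_1\le\dots\le b_j$. Let $j_b$ be the number of its atoms in block $b$. Put $\omega_\lambda=\prod_i\omega_{\alpha_i}$ and $V_\lambda=\prod_iV_{\alpha_i}$. We retain the words in
$$\mathcal I=\{\lambda:\ \omega_\lambda\ge\eta^{1+\gamma}\}.$$

### 4.2 Safe sampling

One run for a word $\lambda\in\mathcal I$ goes as follows. All draws use fresh randomness.

1. For each $i\le j$ and each cell $c$ of level $\ell_i$ in block $b_i$, draw a fair bit $e_{i,c}\in\{0,1\}$ and a uniform action $a_{i,c}\in A_{p_i}$. Set $\mu^i(t)=e_{i,c}\,\delta_{a_{i,c}}$ on $c$, and $\mu^i(t)=0$ outside block $b_i$.
2. Draw $R$ uniformly in $[0,1]$. Set $\bar\mu=\sum_i\mu^i/j_{b_i}$ and $\mu=\frac{\kappa R}{2}\bar\mu$. Each $\mu(t)$ is a positive measure of mass at most $\kappa/2$.
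3. Independently for each slot, schedule the constant action $a$ with probability $\mu(t)(a)$. With the remaining probability, keep the baseline feedback.
4. If the overridden slots have total length greater than $\kappa$, cancel all overrides. Run the resulting control.

### 4.3 System estimation

**Decomposition of a target control.** Consider tensor-product Lagrange interpolation of degree $\bar\beta$ on the dyadic cubes of side $2^{-p}$, with nodes $A_p$. Let $\iota_p(v)$ be the signed measure on $A_p$ such that $\int f\,d\iota_p(v)$ is the interpolant of $f$ at $v$. Put $\Delta_p=\iota_p-\iota_{p-1}$, with $\iota_{-1}=0$.

Given $\pi$ and the observed path, let $v(t)$ be $\pi(t,X_t)$ rounded to a nearest point of $A_P$. Let $v_\ell(t)$ be the value of $v$ at the left endpoint of the level-$\ell$ cell containing $t$. For $t$ in block $b$, define
$$\nu_\alpha(t)=\begin{cases}\Delta_p(v_\ell(t)),&q=0,\\[2pt] \big[\Delta_p(v_\ell(t))-\Delta_p(v_{\ell-1}(t))\big]\,\mathbf 1\{|v_\ell(t)-v_{\ell-1}(t)|\le2^{1-H\ell}\},&q\ge1,\end{cases}$$
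and set $\nu_\alpha=0$ outside that block. This signed measure is constant on each level-$\ell$ cell and is known at the start of the cell.

**Weights.** Let $K_j$ be the polynomial of degree at most $J$ such that $\int_0^1K_j(x)x^l\,dx=\mathbf 1\{l=j\}$ for $0\le l\le J$. With the convention $0^0=1$, define
$$w_i=2|A_{p_i}|\sum_c(2e_{i,c}-1)\,\nu_{\alpha_i}(c)(a_{i,c}),\qquad w^\pi_\lambda=\Big(\frac2\kappa\Big)^jK_j(R)\prod_{b}\frac{j_b^{\,j_b}}{j_b!}\prod_{i=1}^jw_i .$$

**Estimator.** Put $\mathcal N_\lambda=|\Pi|$ in case (F), and $\mathcal N_\lambda=\prod_i|A_P|^{2^{\ell_i}}$ in case (O). Let $g_\lambda$ be the least odd integer that is at least $8\log(|\mathcal I||\mathcal F|\mathcal N_\lambda/\delta)$.

For each $\lambda\in\mathcal I$, collect $g_\lambda$ groups of $\lceil\eta^{-2-\gamma}V_\lambda\rceil$ runs. Average $Fw_\lambda^\pi$ within each group, and take the median of these averages. The estimate $\hat E(\pi,F)$ is the sum of the medians over $\lambda\in\mathcal I$.

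## 5 Safety and estimation guarantees, and their optimality

For $\chi\ge0$, define
$$\rho=\max\Big\{\frac{d+2}{\beta},\ 4\chi\Big\}.$$
All proofs are in Appendix A.

**Theorem 5.1 (Safely learning all controls).** *Suppose Assumptions 1–3 hold. There is $\eta_0>0$, depending only on $d,\beta,\Lambda,L,\chi,\gamma$, with the following property. Let $\eta\le\eta_0$ and $(\log1/\eta)^{-\chi}\le\kappa\le1$. Suppose that $\mathbb E_0F^2\le1$ and $|F|\le1/\eta$ for all $F\in\mathcal F$. Then the method uses*
$$N\le\eta^{-(2+\rho)(1+\gamma)}\Big(\mathfrak m+\log\frac{|\mathcal F|}{\delta}\Big)$$
*runs and has the following guarantees.*

- ***(Safety)*** *Every executed control $u$ has budget $\kappa$. For every event $E$ and time $t$, almost surely,*
$$\big|\mathbb P^u(E\mid\mathcal G_t)-\mathbb P_0(E\mid\mathcal G_t)\big|\le\sqrt{(e^{\Lambda^2\kappa}-1)\,\mathbb P_0(E\mid\mathcal G_t)}. \tag{4}$$
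*In particular, every executed control is safe if*
$$e^{\Lambda^2\kappa}-1\le\min\big\{(\varepsilon-\varepsilon_0)^2/\varepsilon_0,\ (\xi-\xi_0)^2/\xi_0\big\}. \tag{5}$$
- ***(Estimation)*** *With probability at least $1-\delta$,*
$$|\hat E(\pi,F)-\mathbb E^\pi F|\le\eta\qquad\text{for all }\pi\in\Pi,\ F\in\mathcal F .$$

**Corollary 5.2.** *Under the same assumptions, each of the following holds with probability at least $1-\delta$.*

1. ***(Certified set)*** *Let $\hat s,\hat r$ be the estimates for the safety and reset indicators. The set*
$$\hat\Gamma=\{\pi\in\Pi:\ \hat s(\pi)\ge1-\varepsilon+\eta,\ \hat r(\pi)\ge1-\xi+\eta\}$$
*contains only safe controls. It contains every $\pi\in\Pi$ with $s(\pi)\ge1-\varepsilon+2\eta$ and $r(\pi)\ge1-\xi+2\eta$.*
2. ***(Parametric families)*** *Suppose $(u_\theta)_{\theta\in[0,1]^m}$ satisfies (3) and $\sup_{t,x}|u_\theta-u_{\theta'}|\le L'\|\theta-\theta'\|_\infty$. Then the guarantees hold uniformly in $\theta$, with $\mathfrak m=m\log(2+L')$.*
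3. ***(Densities)*** *Fix a time $t$. Suppose the densities of $X_t$ under $u_0$ and all $\pi\in\Pi$ are uniformly bounded in $C^\varsigma(\mathbb R^n)$ for some $\varsigma>0$. For small $\zeta$, all of them can be estimated within $\zeta$, uniformly on a given bounded set, from*
$$O\Big(\zeta^{-(2+\rho)(1+\gamma)(1+n/(2\varsigma))}\big(\mathfrak m+\log\tfrac1{\zeta\delta}\big)\Big)$$
*runs.*

For the converse, we allow a much stronger learner. It makes $N$ runs in sequence and observes each state path continuously. It may choose arbitrary controls, based on earlier runs and private randomness, subject only to the budget. Call it *$\eta$-accurate* if, on every system satisfying Assumptions 1–3, it estimates $s(\pi)$ within $\eta$ for all $\pi\in\Pi$ with probability at least $0.95$.

**Theorem 5.3 (Optimality).** *Fix $d,\beta,\Lambda,L,\varepsilon_0,\chi,\gamma$ and a state dimension $n\ge4$. There are a baseline and regions $\mathcal S,\mathcal R$ such that, for all small $\eta$, the following holds for learners with budget $\kappa=(\log1/\eta)^{-\chi}$.*

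- *In case (O), every $\eta$-accurate learner needs $N\ge\eta^{-2-\rho+\gamma}$.*
- *In case (F), for every integer $m\ge1$ there is a class with $\log|\Pi|\le Cm\log(1/\eta)$ for which every $\eta$-accurate learner needs $N\ge m\,\eta^{-2-\rho+\gamma}$.*

Together, the theorems show that the minimax number of runs, taken over the worst class in case (F), is
$$\boxed{\ \mathfrak m\cdot\eta^{-2-\max\{(d+2)/\beta,\ 4\chi\}+o(1)}\ }$$
In case (F), this statement applies once $\mathfrak m\ge C\log(1/\eta)$.

**Safety does not change the exponent.** With fixed margins, (5) allows a fixed $\kappa$, which is admissible in Theorem 5.1 for every $\chi>0$. The exponent is then $2+(d+2)/\beta$. Theorem 5.3 with $\chi=0$ gives the same exponent for unrestricted learners. The budget can shrink to $(\log1/\eta)^{-(d+2)/(4\beta)}$ at no cost in the exponent, and any higher power of the logarithm increases it.

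**Origin of $d+2$.** Accuracy $\eta$ requires resolving actions at the scale $w=\eta^{1/\beta}$, which gives $w^{-d}$ action cells. A feedback driven by Brownian noise crosses a cell in time $w^2$, which gives $w^{-2}$ time cells. A Lipschitz signal needs only $w^{-1}$ time cells, but uniformity over all such signals costs another factor $w^{-1}$.

**Remark 1.** The method does not take $\Lambda$ or $L$ as inputs. They enter only through $\eta_0$ and (5), and (5) holds for small $\eta$ when $\kappa=(\log 1/\eta)^{-\chi}$ with $\chi>0$. The proof of Theorem 5.1 uses the dynamics only through (2), (3) and Assumption 2. It therefore also covers memory, mode switches and uncontrolled jumps whenever these conditions hold.

## 6 Conclusion

When the control acts through the noise channel, small perturbations of one safe control reveal the behavior of all target controls at the minimax exponent. That exponent depends on the number of actuators and on smoothness in the action. It does not depend on the state dimension or the number of control parameters.

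The result has limits. It is asymptotic, $\eta_0$ may be very small, and we make no empirical claim. The probes leave the target family and switch at a frequency polynomial in $1/\eta$. Unlike [1], we do not allow the control to change the diffusion coefficient. The term $4\chi$ is the cost of the energy budget, and other notions of caution may have other costs. Finally, our hard instances are degenerate and discontinuous in the state, so smaller exponents may be possible for uniformly elliptic or spatially smooth systems.

## References

[1] L. Brogat-Motte, A. Rudi, R. Bonalli. Safely learning controlled stochastic dynamics. NeurIPS, 2025. arXiv:2506.02754.

[2] Y. Sui, A. Gotovos, J. Burdick, A. Krause. Safe exploration for optimization with Gaussian processes. ICML, 2015.

[3] M. Wendl et al. Safe exploration via policy priors. arXiv:2601.19612, 2026.

[4] L. Vignola et al. Sampling-based safe reinforcement learning. arXiv:2605.19469, 2026.

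[5] R. Huang, J. Yang, Y. Liang. Safe exploration incurs nearly no additional sample complexity for reward-free RL. ICLR, 2023.

[6] L. Brogat-Motte, R. Bonalli, A. Rudi. Learning controlled stochastic differential equations. arXiv:2411.01982, 2024.

[7] R. Zhao et al. Sample and computationally efficient continuous-time reinforcement learning with general function approximation. arXiv:2505.14821, 2025.

[8] W. Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

[9] C. Yao, Y. P. Zhang, L. Yang, Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.

[10] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. NeurIPS, 2016.

[11] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? NeurIPS, 2023.

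[12] B. Adcock, G. Maier, R. Parhi. Towards sharp minimax risk bounds for operator learning. arXiv:2512.17805, 2025.

[13] S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.

[14] Y. W. Lee, M. Schetzen. Measurement of the Wiener kernels of a non-linear system by cross-correlation. International Journal of Control, 1965.

[15] Y. Tang, M. Valko, R. Munos. Taylor expansion policy optimization. ICML, 2020.

[16] A. Swaminathan et al. Off-policy evaluation for slate recommendation. NeurIPS, 2017.

[17] M. Cortez, M. Eichhorn, C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. NeurIPS, 2022.

[18] A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. Numerische Mathematik, 2016.

[19] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. Foundations of Computational Mathematics, 2019.

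[20] Y. Jia, D. Ouyang, Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981, 2025.

[21] A. B. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

## A Proofs

### A.1 Notations

Constants $c,C$ and all asymptotic notation depend only on the fixed parameters of the theorem being proved. A quantity is *negligible* if it is $O(\eta^k)$ for every $k$. We write $\|\cdot\|_k$ for the $L^k(\mathbb P_0)$ norm. For a finitely supported signed measure $\nu$, we write $f(\nu)=\sum_af(a)\nu(a)$ and $|\nu|=\sum_a|\nu(a)|$.

Since $\omega_\alpha\le B^{-1/2}$, a word in $\mathcal I$ has length $j\le4\mathcal L/\log B$, which is at most $J$ for small $\eta$. By the choice of $J$, we have $C^J=\eta^{-o(1)}$, and $C^J/\sqrt{J!}$ is negligible.

### A.2 Proofs organization

Section A.3 proves safety. Section A.4 expands the likelihood ratio over words, and Section A.5 analyzes the experiment for one word. Section A.6 deduces Theorem 5.1 and Corollary 5.2. Sections A.7 and A.8 prove Theorem 5.3.

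### A.3 Proof of the safety guarantee

Step 4 of the sampling rule enforces the budget, because $U$ has diameter one. Hence $\int|\bar G_t(u_t)|^2dt\le\Lambda^2\kappa$.

Let $Z_{t,1}$ be the stochastic exponential in (2), taken over $[t,1]$. Conditionally on $\mathcal G_t$, it has mean one and second moment at most $e^{\Lambda^2\kappa}$. Moreover,
$$\mathbb P^u(E\mid\mathcal G_t)-\mathbb P_0(E\mid\mathcal G_t)=\mathbb E_0[(Z_{t,1}-1)\mathbf 1_E\mid\mathcal G_t].$$
The Cauchy–Schwarz inequality gives (4). Apply (4) at $t=0$ to the two failure events, take expectations, and use Jensen's inequality. This gives safety under (5). ∎

We also record that $|\bar G_t|\le\Lambda$. Every control therefore satisfies
$$\mathbb E_0(Z^u)^k\le e^{k^2\Lambda^2/2},\qquad k\ge1. \tag{6}$$

### A.4 Proof of the likelihood expansion

For the slot $[t_k,t_{k+1})$ and $a\in A_P$, define
$$D_k(a)=\exp\Big(\int_{t_k}^{t_{k+1}}\bar G_t(a)\cdot dW_t-\frac12\int_{t_k}^{t_{k+1}}|\bar G_t(a)|^2dt\Big)-1 .$$
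For measure-valued paths that are constant on slots, put
$$Z(\mu)=\prod_k\big(1+D_k(\mu(t_k))\big),\qquad T(\mu^1,\dots,\mu^j)=\sum_{k_1,\dots,k_j\text{ distinct}}\ \prod_{i=1}^jD_{k_i}(\mu^i(t_{k_i})).$$
The form $T$ is symmetric and multilinear. Expanding the product gives the finite sum
$$Z(\mu)=\sum_{j\ge0}\frac1{j!}\,T(\underbrace{\mu,\dots,\mu}_{j}). \tag{7}$$

We use the following bound twice. For each $i\le j$, let $(M^i_k)_k$ be martingale differences over the slots, with $\mathbb E_0[(M_k^i)^2\mid\mathcal G_{t_k}]\le c_k^i$ for deterministic numbers $c^i_k$. Then
$$\Big\|\sum_{k_1<\dots<k_j}\prod_iM^i_{k_i}\Big\|_2^2\le\sum_{k_1<\dots<k_j}\prod_ic^i_{k_i}. \tag{8}$$
Indeed, the partial sums with different values of $k_j$ are orthogonal. Conditioning on $\mathcal G_{t_{k_j}}$ and inducting on $j$ proves (8).

**Lemma A.1 (One atom).** *For $\alpha=(b,p,q)$, we have $|\nu_\alpha(t)|\le C2^{-Hq}$. The variables $D_k(\nu_\alpha(t_k))$ are martingale differences. They vanish outside block $b$ and have conditional second moments at most $C\tau\,2^{-2\beta p-2Hq}$.*

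*Proof.* The interpolation basis functions are continuous, bounded by $C$, and $C2^p$-Lipschitz. A bounded number of them are nonzero at each point. Thus
$$|\Delta_p(v)|\le C,\qquad|\Delta_p(v)-\Delta_p(v')|\le C2^p|v-v'|.$$

Let $f$ be a scalar function with $C^\beta$ norm at most $2\Lambda$. Interpolation reproduces its Taylor polynomial on each cube, so $|f(\Delta_p(v))|\le C2^{-\beta p}$. The map $v\mapsto f(\Delta_p(v))$ is continuous, and is a polynomial of bounded degree on each cube of side $2^{-p}$. By Markov's inequality for polynomials, it is $C2^{p-\beta p}$-Lipschitz.

When $q\ge1$, the indicator in the definition of $\nu_\alpha$ ensures $|v_\ell-v_{\ell-1}|\le2\cdot2^{-p-Hq}$. Apply the bounds above to the projections of $\bar G_t$ on unit vectors. For all $q\ge0$ we obtain
$$|\nu_\alpha(t)|\le C2^{-Hq},\qquad|\bar G_t(\nu_\alpha(t))|\le C2^{-\beta p-Hq}.$$

The equation of the stochastic exponential and Itô's isometry give
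$$D_k(a)=\int_{t_k}^{t_{k+1}}\bar G_t(a)\cdot dW_t+\mathrm{rem}_k(a),\qquad\mathbb E_0[\mathrm{rem}_k(a)^2\mid\mathcal G_{t_k}]\le C\tau^2.$$
Since $\nu_\alpha(t_k)$ is $\mathcal G_{t_k}$-measurable, $D_k(\nu_\alpha(t_k))$ has conditional mean zero. Its conditional $L^2$ norm is at most
$$C\sqrt\tau\,2^{-\beta p-Hq}+C\tau\,2^{-Hq}.$$
The second term is bounded by a multiple of the first, because $\sqrt\tau\le2^{-\beta P}$ and $p\le P$. ∎

For a word $\lambda$, define
$$T^\pi_\lambda=\frac{T(\nu_{\alpha_1},\dots,\nu_{\alpha_j})}{\prod_bj_b!}.$$

**Lemma A.2 (Few words suffice).** *We have $|\mathcal I|=\eta^{-o(1)}$. Moreover, uniformly in $\pi\in\Pi$ and $F\in\mathcal F$,*
$$\mathbb E^\pi F=\sum_{\lambda\in\mathcal I}\mathbb E_0[F\,T_\lambda^\pi]+o(\eta).$$

*Proof.* **Step 1: discretization.** Let $\nu=\sum_\alpha\nu_\alpha$, and let $\bar\pi$ be the control $t\mapsto v_{P/H}(t)$. Let $E$ be the event that, for every $\ell\le P/H$, the increments of $\pi(t,X_t)$ across all level-$\ell$ cells are at most $2^{-H\ell}$.

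In case (O), $E$ is certain once $B\ge L$. In case (F), condition (3) and a union bound give
$$\mathbb P_0(E^c)\le4B\,4^Pe^{-B/L^2}.$$
This is negligible, since $B/\mathcal L\to\infty$.

Rounding changes an increment by at most $2^{-P}\le2^{-H\ell}$. On $E$, all indicators in the definition of the $\nu_\alpha$ therefore equal one. Summing first over $q$ and then over $p$ telescopes to
$$\nu(t)=\iota_P(v_{P/H}(t))=\delta_{v_{P/H}(t)}.$$
Hence $Z(\nu)=Z^{\bar\pi}$ on $E$.

Summing the bounds of Lemma A.1 over $p,q$ shows that $D_k(\nu(t_k))$ has conditional second moment at most $C\tau$. Thus $\|Z(\nu)\|_2\le C$. Together with (6), this shows that $\|Z(\nu)-Z^{\bar\pi}\|_1\le C\,\mathbb P_0(E^c)^{1/2}$ is negligible.

Assumption 3 gives $\|\pi(t,X_t)-\bar\pi_t\|_4\le C2^{-P}\le C\eta^3$. By Pinsker's inequality, Girsanov's theorem, and Cauchy–Schwarz with (6),
$$\|Z^\pi-Z^{\bar\pi}\|_1^2\le\Lambda^2\,\mathbb E^\pi\!\int_0^1|\pi(t,X_t)-\bar\pi_t|^2dt\le C\eta^6. \tag{9}$$
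Since $|F|\le1/\eta$, we conclude that $\mathbb E^\pi F=\mathbb E_0[FZ(\nu)]+O(\eta^2)$.

**Step 2: expansion.** Insert $\nu=\sum_\alpha\nu_\alpha$ in (7). Sort each sequence of atoms by block, preserving the order within blocks. A given word arises from $j!/\prod_bj_b!$ sequences. Hence $Z(\nu)=\sum_\lambda T^\pi_\lambda$.

Split the sum defining $T(\nu_{\alpha_1},\dots,\nu_{\alpha_j})$ according to the order of $k_1,\dots,k_j$. Only $\prod_bj_b!$ orders are compatible with the blocks. Each block has $1/(B\tau)$ slots, so (8) and Lemma A.1 give
$$\|T_\lambda^\pi\|_2\le C^j\omega_\lambda .$$

**Step 3: counting.** Fix $\theta\in(0,1)$ and take $C\ge1$. In each block, $\sum_{p,q}C\omega_\alpha^\theta\le C_\theta B^{-\theta/2}$, which is at most $1/2$ for small $\eta$. Summing over words block by block,
$$\sum_\lambda C^j\omega_\lambda^\theta\le(1-C_\theta B^{-\theta/2})^{-B}\le\exp(2C_\theta B^{1-\theta/2})=\eta^{-o(1)}.$$
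Therefore $|\mathcal I|\le\eta^{-(1+\gamma)\theta-o(1)}$ for every $\theta$, which is the first claim. Since $\|F\|_2\le1$, we also have
$$\sum_{\lambda\notin\mathcal I}\big|\mathbb E_0[FT^\pi_\lambda]\big|\le\eta^{(1+\gamma)(1-\theta)}\sum_\lambda C^j\omega_\lambda^\theta .$$
This is $o(\eta)$ when $\theta<\gamma/(1+\gamma)$. ∎

### A.5 Proof of the estimation bound for one word

**Lemma A.3.** *Consider one run for $\lambda\in\mathcal I$. Uniformly in $\lambda,\pi,F$, the difference $\mathbb E[Fw^\pi_\lambda]-\mathbb E_0[FT^\pi_\lambda]$ is negligible, and*
$$\mathbb E[(Fw_\lambda^\pi)^2]\le\eta^{-o(1)}V_\lambda .$$

*Proof.* Write $w=w^\pi_\lambda$, and let $\mathsf E$ denote expectation over the draws of Section 4.2. For any bounded function $\Psi$ of the draws and the path, (2) gives
$$\mathbb E\,\Psi=\mathbb E_0\,\mathsf E[Z^u\Psi].$$
On the right-hand side, the path is independent of the draws. Inside $\mathsf E$ we may thus treat $F$, $D_k$ and $\nu_\alpha$ as fixed, even when $\pi$ is a feedback law.

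**Step 1: the weights.** The summands of $w_i$ are independent and centered. For each cell $c$ and action $a$,
$$\mathsf E\big[2|A_{p_i}|(2e_{i,c}-1)\,\nu_{\alpha_i}(c)(a_{i,c})\;e_{i,c}\mathbf 1\{a_{i,c}=a\}\big]=\nu_{\alpha_i}(c)(a).$$
Together with Lemma A.1, this yields
$$\mathsf Ew_i=0,\qquad\mathsf E[w_i\mu^i]=\nu_{\alpha_i},\qquad\mathsf Ew_i^2\le C2^{dp_i+\ell_i-2Hq_i},\qquad|w_i|\le C2^{dp_i+\ell_i}. \tag{10}$$

Let $\mathcal P_l(x)=\sum_kc_{l,k}x^k$ be the orthonormal Legendre polynomials on $[0,1]$. Then $K_j=\sum_{l\le J}c_{l,j}\mathcal P_l$. We have
$$|c_{l,j}|=\sqrt{2l+1}\binom lj\binom{l+j}j\le\sqrt{2l+1}\,8^l,\qquad |\mathcal P_l|\le\sqrt{2l+1}.$$
It follows that $|K_j|\le C^J$ on $[0,1]$. Also $\prod_bj_b^{j_b}/j_b!\le e^j$, and $\kappa^{-1}2^{dp+\ell}\le\omega_\alpha^{-C}$. Hence
$$\mathsf Ew^2\le C^JV_\lambda,\qquad|w|\le\eta^{-C}. \tag{11}$$

**Step 2: the mean.** Given $\mu$, the number of overridden slots is a sum of independent Bernoulli variables with mean at most $\kappa/(2\tau)$. By Chernoff's bound, cancellation has probability at most $e^{-\kappa/(6\tau)}$. By (11), ignoring cancellation changes $\mathbb E[Fw]$ by a negligible amount.

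Without cancellation, $Z^u$ is the product of $1+D_k(a)$ over the overridden slots and their actions. Its average over the independent slot choices is exactly $Z(\mu)$. By (7),
$$Z(\mu)=\sum_{l\ge0}\Big(\frac{\kappa R}{2}\Big)^lZ_l,\qquad Z_l=\frac1{l!}\,T(\underbrace{\bar\mu,\dots,\bar\mu}_l).$$
For fixed draws, $\bar\mu$ is deterministic and has mass at most one. Thus (8) gives $\|Z_l\|_2\le C^l/\sqrt{l!}$. By (11), the terms with $l>J$ contribute a negligible amount.

Among the terms with $l\le J$, integration against $K_j(R)$ retains only $l=j$. It leaves
$$\prod_b\frac{j_b^{j_b}}{j_b!}\ \mathsf E\Big[Z_j\prod_iw_i\Big].$$
Expand $Z_j$ multilinearly in $\mu^1,\dots,\mu^j$. A term that omits some $\mu^i$ vanishes, by independence and $\mathsf Ew_i=0$. The remaining $j!$ terms use each $\mu^i$ exactly once. By (10),
$$\mathsf E\Big[Z_j\prod_iw_i\Big]=\frac{T(\nu_{\alpha_1},\dots,\nu_{\alpha_j})}{\prod_bj_b^{j_b}}.$$
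The retained expression is therefore $T_\lambda^\pi$. Multiplying by $F$ and taking $\mathbb E_0$ proves the first claim.

**Step 3: the second moment.** For fixed $\theta>0$, split according to whether $Z^u\le\eta^{-\theta}$:
$$\mathbb E[F^2w^2]\le\eta^{-\theta}\,\mathbb E_0[F^2\,\mathsf Ew^2]+\eta^{-C}\sup_u\mathbb E_0\big[Z^u\mathbf 1\{Z^u>\eta^{-\theta}\}\big].$$
The first term is at most $\eta^{-\theta}C^JV_\lambda$. The second is negligible by (6). Finally, $V_\alpha\ge\omega_\alpha$ in both cases, so $V_\lambda\ge\eta^2$. As $\theta$ is arbitrary, the second claim follows. ∎

### A.6 Proof of safe learning for all controls

**Proof of Theorem 5.1.** Safety was proved in Section A.3.

*Accuracy.* As $\pi$ varies, $w_\lambda^\pi$ ranges over at most $\mathcal N_\lambda$ functions of a run. This is clear in case (F). In case (O), $\nu_{\alpha_i}$ is determined by $2^{\ell_i}$ deterministic points of $A_P$.

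By Lemma A.3 and Chebyshev's inequality, each group average is within $\eta^{1+\gamma/2-o(1)}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-g_\lambda/8}$.

Take a union bound over words, functionals and weight functions. With probability at least $1-\delta$, all medians satisfy the bound. Summing over $\mathcal I$ and using Lemmas A.2 and A.3 gives a total error of $o(\eta)$.

*Number of runs.* Since $V_\lambda\ge\eta^2$, each group has at most $2\eta^{-2-\gamma}V_\lambda$ runs. Since $B\ge\mathcal L$, we have $\kappa^{-2}\le B^{2\chi}$. The definition of $\rho$ then gives
$$\kappa^{-2}2^{(d+2)p}\le B^{\rho/2}\,2^{\rho\beta p}\le\omega_\alpha^{-\rho}. \tag{12}$$
Put $\mathfrak m'=\mathfrak m+\log(|\mathcal F|/\delta)$.

- In case (F), $\ell=2p+q$. Thus $V_\alpha$ equals the left side of (12), and $g_\lambda\le\eta^{-o(1)}\mathfrak m'$.
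- In case (O), $\ell=p+q$. Thus $2^\ell V_\alpha$ equals the left side of (12). Also $\log\mathcal N_\lambda\le Cj\mathcal L\prod_i2^{\ell_i}$, so $g_\lambda\le\eta^{-o(1)}\mathfrak m'\prod_i2^{\ell_i}$.

In both cases $g_\lambda V_\lambda\le\eta^{-o(1)}\omega_\lambda^{-\rho}\,\mathfrak m'$. Summing over $\mathcal I$ gives, for small $\eta$,
$$N\le\eta^{-2-\gamma-(1+\gamma)\rho-o(1)}\,\mathfrak m'\le\eta^{-(2+\rho)(1+\gamma)}\,\mathfrak m' . \qquad ∎$$

**Proof of Corollary 5.2.** Part 1 is immediate.

For part 2, apply the method to a parameter net whose controls approximate every $u_\theta$ uniformly within $\eta^3$. The net can be chosen with log-cardinality at most $Cm\mathcal L\log(2+L')$. As in (9), passing to the nearest net point changes $\mathbb E^\pi F$ by at most $\Lambda\eta^2$. The preceding proof leaves room for this error and for the factor $C\mathcal L$.

For part 3, take a bounded, compactly supported kernel $\varphi$ with integral one whose moments of orders $1,\dots,\lceil\varsigma\rceil$ vanish. A bandwidth $h=c\zeta^{1/\varsigma}$ gives smoothing bias at most $\zeta/3$. Use the functionals
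$$F_x=c'h^{-n/2}\varphi((X_t-x)/h),$$
where $x$ ranges over a grid of size polynomial in $1/\zeta$. Choose the grid fine enough that each density varies by at most $\zeta/3$ on a grid cell.

The baseline density is bounded, so $\mathbb E_0F_x^2\le1$ for small $c'$. Take $\eta=c'\zeta h^{n/2}/3$. Then $|F_x|\le1/\eta$ for small $\zeta$, and Theorem 5.1 applies. The estimate $\hat E(\pi,F_x)/(c'h^{n/2})$ at the nearest grid point has error at most $\zeta$. ∎

### A.7 Proof of a reduction to one-bit observations

We first show that observing the entire state path can be no more useful than observing whether the run failed. Set $u_0=0$ and $\varrho=\varepsilon_0/2$.

**The one-bit game.** An *instance* specifies two objects for each group $g\in\{1,\dots,m\}$:

- a scalar gain $G_g(t,a)$ on $[0,1/2]\times U$, which satisfies Assumption 2 and $G_g(t,0)=0$;
- a path functional $f_g$ with values in $[-1,1]$, which is a finite linear combination of maps $Y\mapsto\exp(\mathrm i\int_0^{1/2}\phi\,dY)$. Each $\phi$ is a real step function with rational breakpoints.

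For a deterministic input $u$, put
$$\bar f_g(u)=\mathbb E\,f_g\Big(\int_0^{\cdot}G_g(t,u_t)\,dt+W\Big).$$
In each round, the player sees an independent uniform group $g$ and chooses an input with $\int|u_t|^2dt\le\kappa$. The player then observes one bit with mean $\varrho(1+\bar f_g(u)/2)$.

A *policy* $\pi$ assigns an input $\pi_g$ to each group, with no budget restriction. Its *value* is
$$\operatorname{val}(\pi)=\frac1m\sum_g\bar f_g(\pi_g).$$
We identify it with the feedback law that reads $g$ from the first state coordinate, modulo $m$, and plays $\pi_g$. When $m=1$, this is an open-loop control.

**Lemma A.4 (Masking).** *Fix finitely many instances and finitely many policies in $\Pi$ whose inputs satisfy Assumption 3. An $\eta$-accurate learner with $N$ runs and budget $\kappa$ yields an $N$-round player with the following property. On each instance, with probability at least $0.9$, the player estimates all their values within $\eta'=4\eta/\varrho$.*

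*Proof.* **Step 1: the systems.** Divide $[0,1/2]$ into intervals of length $h$ whose endpoints include all breakpoints. The state is $(c,y,z,o)$; any further coordinates are constant.

The *label* $c$ is constant in time and uniform on $\{1,\dots,mQ\}$. Its residue modulo $m$ is the group $g$. The other coordinates start at zero. A *table* assigns to each label a number $\upsilon_c\in[0,1]$ and a sign function $\mathsf s_c(t)\in\{\pm1\}$ that is constant on each interval. On $[0,1/2]$, let
$$dy_t=\mathsf s_c(t)\,G_g(t,u_t)\,dt+dW_t .$$
Freeze $y$ afterwards, and write $Y=\int_0^\cdot\mathsf s_c\,dy$.

The coordinate $z$ records the values $y_{kh}$. Partition $\mathbb R$ into $n_0$ intervals, and let $\operatorname{code}(y)\in\{0,\dots,n_0-1\}$ be the index of the interval containing $y$. For some $h'<h$, set
$$dz_t=(h')^{-1}n_0^{-k}\operatorname{code}(y_t)\,dt\quad\text{on }[kh-h',kh],\qquad 1\le k\le 1/(2h),$$
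and $dz_t=0$ elsewhere. If the code is constant on each window, the base-$n_0$ digits of $z_{1/2}$ are the codes of the $y_{kh}$.

Choose the partition fine on a long interval, and then choose $h'$ small. Then $z_{1/2}$ determines all $y_{kh}$ within any prescribed tolerance, with Wiener probability as close to one as we wish. Evaluate $f_g$ on the decoded increments multiplied by the signs. This defines $\tilde f_c(z)\in[-1,1]$. For fixed $h$, we can make $\tilde f_c(z_{1/2})-f_g(Y)$ arbitrarily small in $L^2$ under Wiener measure, uniformly over the finitely many sign functions and instances.

Finally, set
$$do_t=4\cdot\mathbf 1\{t>1/2\}\,\mathbf 1\big\{\upsilon_c\le\varrho\,(1+\tilde f_c(z_t)/2)\big\}\,dt,\qquad\mathcal S=\{o\le1\},\qquad\mathcal R=\mathbb R^n .$$
Each table gives a system of the form (1) that satisfies Assumptions 2 and 3. Its baseline equation has an explicit, unique solution. The observed path is equivalent to the label, the path $y$, and the failure bit.

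**Step 2: one run with a fresh label.** Draw all entries of the table independently and uniformly. Fix a label and a control. The path $z$ is a fixed function of $y$, so the input on $[0,1/2]$ is a non-anticipative function of $y$.

Put $\mathsf g_t=G_g(t,u_t)$. Relative to Wiener measure, the law of $y$ has density
$$Z=\exp\Big(\int\mathsf s_c\,\mathsf g\,dy-\frac12\int\mathsf g^2dt\Big).$$
For a step function $\phi$ as above, let $\mathcal E_k^\pm$ be the stochastic exponential of $\pm\int(\mathsf g+\mathrm i\phi)\,dy$ over the $k$-th interval. Averaging over the signs gives
$$\mathbb E_{\mathsf s}\big[Ze^{\mathrm i\int\phi\,dY}\big]=\exp\Big(\mathrm i\!\int\phi\,\mathsf g\,dt-\frac12\int\phi^2dt\Big)\prod_k\frac{\mathcal E_k^++\mathcal E_k^-}{2}. \tag{13}$$

Write the $k$-th factor of the product as $1+\Xi_k$. The first-order stochastic integrals cancel, so $\Xi_k$ is a martingale difference with conditional second absolute moment $O(h^2)$. The product is therefore within $O(\sqrt h)$ of one in $L^2$, uniformly over controls. The constants here may depend on the fixed instances.

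The prefactor in (13) has modulus at most one. It equals $\bar f_g(u)$ for the functional $e^{\mathrm i\int\phi\,dY}$. Taking $\phi=0$, and then using linearity, we obtain in $L^2$
$$\mathbb E_{\mathsf s}Z=1+O(\sqrt h),\qquad\mathbb E_{\mathsf s}[Zf_g(Y)]=\bar f_g(u)+O(\sqrt h).$$
By (6) and Step 1, replacing $f_g(Y)$ with $\tilde f_c(z_{1/2})$ adds an arbitrarily small $L^1$ error.

Consequently, the joint law of $y$ and the failure bit is arbitrarily close in total variation to the following law: $y$ is Brownian and, given $y$, the bit has mean $\varrho(1+\bar f_g(u)/2)$. The approximation is uniform over controls.

**Step 3: simulation.** Given a group, the player draws a uniform label in that group and a Brownian path $y$. The player computes $z$, feeds these to the learner, and plays the resulting input. The returned bit completes the simulated path.

Labels repeat with probability at most $N^2/Q$. Until they do, each table entry is independent of the past. Choose $h$ small, then the recorder accurate, and then $Q$ large. By Step 2 and sequential coupling, the simulated transcript is within $0.03$ in total variation of the real transcript averaged over tables.

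For each policy, the true failure probability is an average over labels of independent bounded functions of the table entries. Step 2 identifies its mean. Refining the choices above if needed, with probability at least $0.99$ over the table:

- the failure probability of every one of the fixed policies is within $\eta$ of $\varrho(1+\operatorname{val}(\pi)/2)$;
- the failure probability of the baseline is at most $\varepsilon_0$, since failure requires $\upsilon_c\le3\varepsilon_0/4$.

For these tables Assumption 1 holds, and the learner is accurate with probability at least $0.95$. Rescaling its estimates gives value errors of at most $4\eta/\varrho$, with probability at least $0.95-0.01-0.03>0.9$. ∎

### A.8 Proof of the lower bounds

Let $x,x'\in[-1,1]$. The Kullback–Leibler divergence between bits with means $\varrho(1+x/2)$ and $\varrho(1+x'/2)$ is at most their chi-square divergence. This is at most $2\varrho(x-x')^2\le(x-x')^2$. We use the following form of Assouad's argument.

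**Lemma A.5.** *Consider instances indexed by $\vartheta\in\{\pm1\}^S$, and let $\vartheta^l$ be $\vartheta$ with coordinate $l$ flipped. Suppose that:*

1. *for every $\vartheta$, group and allowed input, $\sum_l\big(\bar f_g^{\vartheta}(u)-\bar f_g^{\vartheta^l}(u)\big)^2\le I$;*
2. *whenever two indices differ in at least $S/4$ coordinates, the values of some policy differ by more than $2\eta'$.*

*Then a player as in Lemma A.4 needs $N\ge S/(6I)$.*

*Proof.* Choose an index whose values are all within $\eta'$ of the estimates, if one exists, and any index otherwise. By condition 2, the expected fraction of wrong coordinates is at most $1/4+1/10$.

By the chain rule, the divergences from the transcript under $\vartheta$ to the transcripts under its $S$ neighbors sum to at most $NI$. By Pinsker's and Jensen's inequalities, under the uniform prior the expected fraction of wrong coordinates is at least
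$$\frac12\Big(1-\sqrt{NI/(2S)}\Big).$$
Hence $NI/(2S)\ge0.09$, which proves the claim. ∎

**Proof of Theorem 5.3.** By Lemma A.4, it suffices to bound $N$ in the one-bit game. We obtain each of the two terms in $\rho$ separately.

**Step 1: the exponent $2+4\chi$, in both cases.** Take $G_g(t,a)=c_0a_1^2$, with $c_0\le1$ small enough for Assumption 2. Divide $[0,1/2]$ into $j$ equal intervals $I_k$, and let $Y(I_k)$ be the increment of $Y$ over $I_k$. For $\vartheta\in\{\pm1\}^m$, set
$$f_g(Y)=\vartheta_g\prod_{k=1}^j\sin\big(\sqrt j\,Y(I_k)\big).$$
Since the Brownian increments are independent,
$$\bar f_g(u)=\vartheta_g\,e^{-j/4}\prod_{k=1}^j\sin\Big(c_0\sqrt j\int_{I_k}u_{t,1}^2\,dt\Big).$$
For an input with budget $\kappa$, the arithmetic–geometric mean inequality gives $|\bar f_g(u)|\le(\kappa/\sqrt j)^j$. Condition 1 of Lemma A.5 therefore holds with $I=4\kappa^{2j}j^{-j}$.

Consider the $2^m$ policies that play the constant $0$ or the constant $(1,\dots,1)$ in each group. The first input has response zero. The second has response $\vartheta_gA$, where
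$$A=e^{-j/4}\sin^j\!\big(c_0/(2\sqrt j)\big)\ge(c/\sqrt j)^j.$$
Suppose $\vartheta$ and $\vartheta'$ differ in at least $m/4$ coordinates. One of the sets $\{g:\vartheta_g>\vartheta'_g\}$ and $\{g:\vartheta_g<\vartheta'_g\}$ has at least $m/8$ elements. Playing $(1,\dots,1)$ exactly on that set separates the values by at least $A/4$.

Let $j$ be the largest integer with $(c/\sqrt j)^j>8\eta'$. Then $j=(2+o(1))\mathcal L/\log\mathcal L$. Hence $j^{-j}=\eta^{2+o(1)}$ and $\kappa^{2j}=\eta^{4\chi+o(1)}$. Lemma A.5 gives
$$N\ge m\,\eta^{-2-4\chi+o(1)}.$$
For case (O), take $m=1$.

**Step 2: a common construction for the other exponent.** From now on the budget is not used. Choose $w$ with $1/w$ a power of two and $w^\beta\asymp C_1\eta'$, where $C_1$ is a sufficiently large constant. Divide $U$ into $K=w^{-d}$ cubes with centers $a_i$. Divide $[0,1/2]$ into $M=w^{-1/H}$ equal intervals $I_k$.

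Fix a smooth function $\psi$ supported in $(-1/2,1/2)^d$, with $|\psi|\le1$ and $\psi(x)=x_1$ for $|x|\le1/4$. For an array $\vartheta\in\{-1,0,1\}^{K\times M}$, set
$$G^\vartheta(t,a)=c_0w^\beta\sum_i\vartheta_{i,k}\,\psi\Big(\frac{a-a_i}{w}\Big)\quad(t\in I_k),\qquad f(Y)=\sin Y_{1/2}.$$
For small $c_0\le1$, this gain satisfies Assumption 2. It vanishes at $a=0$. The response to an input $u$ is
$$\bar f^\vartheta(u)=e^{-1/4}\sin\Big(\sum_{i,k}\vartheta_{i,k}\,x_{i,k}\Big),\qquad x_{i,k}=c_0w^\beta\int_{I_k}\psi\Big(\frac{u_t-a_i}{w}\Big)dt .$$
The bumps have disjoint supports, so $\sum_i|x_{i,k}|\le w^\beta/M$. Therefore every input satisfies
$$\sum_{i,k}x_{i,k}^2\le w^{2\beta}/M. \tag{14}$$

For a cube $i$ and signs $\mathbf e\in\{\pm1\}^M$, define a test input $v_{i,\mathbf e}$ as follows. On $I_k$, it equals $a_i$ with the first coordinate shifted by
$$c_1w\,\mathbf e_k\min\{2Mt-k+1,\ k-2Mt\},\qquad c_1=\min\{1/2,\ L/4\}.$$
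After time $1/2$, it equals $a_i$. Its increments are at most
$$2c_1w\min\{1,M|t-t'|\}\le(L/2)\,|t-t'|^H,$$
so it satisfies Assumption 3. Its response is
$$\bar f^\vartheta(v_{i,\mathbf e})=e^{-1/4}\sin\Big(c_2w^\beta\,\frac{\langle\vartheta_{i,\cdot},\mathbf e\rangle}{M}\Big),\qquad c_2=c_0c_1/8. \tag{15}$$

**Step 3: open-loop controls.** Here $m=1$ and $M=1/w$. Use all arrays $\vartheta\in\{\pm1\}^{K\times M}$ and all test inputs. By (14), condition 1 of Lemma A.5 holds with $I=4w^{2\beta}/M$.

If $\vartheta$ and $\vartheta'$ differ in at least a quarter of their entries, the same is true of some row $i$. By (15), the test input with $\mathbf e=\vartheta_{i,\cdot}$ separates their values by at least $cw^\beta>2\eta'$. Lemma A.5 gives
$$N\ge\frac{KM^2}{24\,w^{2\beta}}\ge c\,\eta^{-2-(d+2)/\beta}.$$

**Step 4: feedback laws.** Here $M=w^{-2}$. An *arm* is a pair $(i,\mathbf e)$, where $\mathbf e$ is a row of a fixed $M\times M$ Hadamard matrix. There are $S=KM=w^{-d-2}$ arms. Let $\Pi$ consist of all assignments of arms to groups, with each arm played through its test input. Then
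$$\log|\Pi|=m\log S\le Cm\log(1/\eta).$$

Give each group an independent uniform hidden arm $(i,\mathbf e)$. Its array has row $i$ equal to $\mathbf e$ and all other rows zero. By (15) and orthogonality, the hidden arm has response $A=e^{-1/4}\sin(c_2w^\beta)\ge8\eta'$. Every other arm has response zero.

Let $\hat\pi$ maximize the estimated value. When the estimates are accurate, $\operatorname{val}(\hat\pi)\ge A-2\eta'\ge3A/4$. Hence $\hat\pi$ identifies an expected fraction of at least $0.9\cdot0.75=0.675$ of the hidden arms.

Now fix a group $g$ and the hidden arms of the other groups. Compare each arm for $g$ with the null instance in which $G_g=0$. By orthogonality and (14), every input satisfies
$$\frac1S\sum_{(i,\mathbf e)}\bar f^{(i,\mathbf e)}(u)^2\le\frac1S\sum_{i,\mathbf e}\langle\mathbf e,x_{i,\cdot}\rangle^2=\frac MS\sum_{i,k}x_{i,k}^2\le\frac{w^{2\beta}}S .$$
Group $g$ appears $N/m$ times in expectation. By the chain rule, the average divergence from the null transcript to the alternatives is at most $Nw^{2\beta}/(mS)$. By Pinsker's and Jensen's inequalities, the probability of identifying the arm of $g$ is at most
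$$\frac1S+\sqrt{\frac{Nw^{2\beta}}{2mS}}.$$
Average this bound over $g$ and the other hidden arms. For small $\eta$ we have $1/S\le0.175$, and therefore
$$N\ge\frac{mS}{2w^{2\beta}}\ge c\,m\,\eta^{-2-(d+2)/\beta}.$$

In each of the cases (O) and (F), choose the construction with the larger exponent. Absorbing the constants and the $o(1)$ terms into $\eta^\gamma$ completes the proof. ∎
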